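# The Price of Sporadicity in Strongly Convex Decentralized Learning: Every Schedule and Every Level of Similarity, up to a Subpolynomial Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

In sporadic decentralized learning, devices compute gradients and use their links only at irregular times. We determine how much progress a given pattern of such activity permits. The objective is $\mu$-strongly convex and $\beta$-smooth, gradients are noisy, and second-order data heterogeneity has any level $\zeta\in[\mu,\beta]$. We attach a combinatorial index $\Lambda$ to every schedule. While $\Lambda$ is below an inverse logarithm, no zero-respecting method reaches the target accuracy on all problems, even if it knows the schedule. One method that knows nothing about the schedule reaches that accuracy once $\Lambda$ exceeds a logarithm times a factor subpolynomial in the number of devices and the condition number. With exact gradients, the minimax error is $e^{-\Lambda}$ up to this factor in the exponent. The schedule may have arbitrary correlations in time and space, but may not depend on the method's randomness or the gradient noise. We allow two gradient calls per activation and messages of any size.

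## 1 Introduction

Decentralized federated learning (DFL) trains a common model on devices that talk only to their neighbors. These devices differ in how often they can compute and communicate. Zehtabi et al. (2025) describe this with one indicator variable per device and one per link in each iteration. For their method, `DSpodFL`, they prove geometric convergence to a neighborhood of the optimum when the indicators are uncorrelated.

Their aim is to save both resources without losing statistical performance, and their work raises two questions. First, their experiments suggest that skipping aggregations is cheap when the data are similar, while skipping gradient steps is cheap when they are not. What law governs this exchange? Second, they leave temporal correlations open. What can be achieved when the indicators follow an arbitrary pattern?

An analysis of one update rule cannot answer these questions. Activation probabilities do not describe a correlated pattern, and the fast devices and working routes may keep changing. Moreover, the value of a local step depends on both the heterogeneity and the noise. We give an answer at the level of oracle complexity, for smooth strongly convex objectives, with two gradient calls per activation and unrestricted messages:

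- We define the *blocking index* $\Lambda$ of a schedule (Section 3.2). It accounts jointly for computation, communication, second-order heterogeneity and noise.
- We prove a lower bound in terms of $\Lambda$ for zero-respecting methods that know the schedule. We match it, up to a subpolynomial factor, with one method that does not (Theorem 4.1). In particular, that method is near-optimal on every periodic schedule (Corollary 4.1).
- For schedules with bounded gaps, we obtain an explicit upper bound that separates the two resources (Corollary 5.1). With exact gradients, the *root-mean-square* delay of the network is multiplied by $\sqrt{\zeta/\mu}$, and only the period of one device is multiplied by $\sqrt{\beta/\mu}$.

| Paper | Computations | Links | Optimal use of similarity | Noise | Lower bound | Short messages |
|---|---|---|:-:|:-:|---|:-:|
| Zehtabi et al. (2025) | random | random | | ✓ | none | ✓ |
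| Kovalev et al. (2021) | synchronous | time-varying | | | worst network | ✓ |
| Kovalev et al. (2022) | synchronous | server | ✓ | | one schedule | ✓ |
| Tyurin & Richtárik (2024) | bounded times | bounded times | | ✓ | given bounds | ✓ |
| Tyurin (2025) | arbitrary | free | | ✓ | each pattern | ✓ |
| **This paper** | arbitrary | arbitrary | ✓ | ✓ | each schedule | |

*Table 1: Settings of the closest results. Our bounds match up to a subpolynomial factor.*

## 2 Related Work

**Sporadic SGDs.** Gu et al. (2021) and Wang & Ji (2022) treat irregular participation with a server. Tyurin (2025) finds the optimal time under arbitrary computation speeds when communication is free. Tyurin & Richtárik (2024) allow a network with fixed bounds on all delays. The last two papers treat identical losses and unrelated losses as separate problems.

**Sporadic aggregations.** Scaman et al. (2017) and Kovalev et al. (2021) give methods that are optimal on the worst static or time-varying network with a given spectral gap. Even et al. (2021) accelerate gossip over Poisson links, and Zehtabi et al. (2026) add gradient tracking to the sporadic model. Woodworth et al. (2018) introduce general dependency graphs of oracle calls. Their lower bounds concern a common loss and depend only on the depth and size of the graph.

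**Similarity.** With synchronous rounds, $\sqrt{\zeta/\mu}$ communications are necessary (Arjevani & Shamir, 2015). Kovalev et al. (2022) attain this order together with $\sqrt{\beta/\mu}$ local gradients. Their method hears from every device in every round. Tyurin (2026) gives negative results on using similarity to escape slow workers.

**Borrowed tools.** We use accelerated proximal steps (Monteiro & Svaiter, 2013), recursive regularization (Allen-Zhu, 2018), and randomized agreement (Ben-Or, 1983; Aspnes, 2012). Lemma B.3 adapts a standard expansion argument (Friedman & Pippenger, 1987). The lower bound adapts Nesterov's chain, split across devices as in Arjevani & Shamir (2015), with the random masks of Arjevani et al. (2023). Everything we need is proved below.

## 3 Methodology

### 3.1 Decentralized FL with Sporadicity

The devices $\mathcal M=\{1,\dots,m\}$, $m\ge2$, start from $0$ and minimize $F=\frac1m\sum_iF_i$. A *schedule* $\mathcal S$ is any array of indicators $v_i^{(k)},\hat v_{ij}^{(k)}\in\{0,1\}$ for $1\le k\le K$. Iteration $k$ has two parts.

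1. Each device with $v_i^{(k)}=1$ chooses two points and receives a stochastic gradient $\mathbf g_i$ at each. We call $(i,k)$ an *event*.
2. If $\hat v_{ij}^{(k)}=1$, device $i$ sends a message of any size to $j$. Links may be one-way.

An event *reaches* a device if its result can get there over active links, at one hop per iteration. It *precedes* the event $(j,k')$ if it reaches $j$ by the end of iteration $k'-1$. Precedence is transitive. A *window* is an interval of iterations.

The parameters $\mu\le\zeta\le\beta$ and $\sigma$ are specified in Section 4.1. We write
$$\kappa=\beta/\mu,\qquad \ell=1+\ln(m\kappa),\qquad H=\min\{m,\zeta/\mu\}.$$

### 3.2 The Blocking Index

**Definition 3.1 (Gates).** Fix an accuracy $\epsilon>0$. A *gate* is a nonempty set $O\subseteq\mathcal M$ together with a width $h$. There are two kinds:

- a *private* gate has any set $O$ and width $h=h(|O|)$, where $h(a)=\sqrt{\mu m/(\zeta a)}$;
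- the *public* gate has $O=\mathcal M$ and width $h=1/\sqrt\kappa$.

The *cost* of a gate is $\ln(1+h)$, and its *quota* is
$$s=\frac{\sigma^2}{\mu\epsilon}\Big(\frac{|O|}{m}\Big)^2\min\{1,h\}.$$

**Definition 3.2 (Index).** Given a window $I$ and a word of gates $(O_1,h_1),\dots,(O_n,h_n)$, let $U_0$ be the set of events in $I$. Let $U_t$ be the set of events in $I$ that are preceded by more than $s_t$ events of $U_{t-1}$ performed by devices in $O_t$. The word *blocks* $I$ if $U_n=\emptyset$. The index $\Lambda=\Lambda_\epsilon(\mathcal S)$ is the least total cost of a word that blocks $\{1,\dots,K\}$.

**Interpreting the index.** A gate is a piece of the problem that only $O$ can reveal and that noise hides for about $s$ samples. A piece known to few devices can carry little curvature, so it is expensive for an adversary. The public gate measures sequential computation by any devices. When $\sigma=0$, the index does not depend on $\epsilon$.

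### 3.3 The Method

The devices have distinct names and know $m,\mu,\zeta,\beta,\sigma,\epsilon$. Each keeps a *view*, consisting of all posts it has made or received, and sends its view over every active link. Set
$$a_1=\lceil m/12\rceil,\qquad \eta=1/(C_1\ell),\qquad Q=\exp\sqrt{\ln(H/\eta)\ln\ell},$$
where $C_1$ is a large absolute constant.

A *task* $(w,g,\lambda)$ with $\lambda\ge\mu$ stands for the function
$$\Phi(y)=F(y)+\langle g-\nabla F(w),y\rangle+\tfrac\lambda2\|y-w\|^2 .$$
With one event, device $i$ obtains a *sample* $g+\lambda(y-w)+\mathbf g_i(y)-\mathbf g_i(w)$ of $\nabla\Phi(y)$. Each routine below receives a task and a noise allowance $\nu$.

Two routines use an accelerated update. Given $\rho\ge\lambda$, put $\gamma=\lambda/2$, $\tau=\sqrt{\gamma/\rho}$ and $N=\lceil(4/\tau)\ln(\kappa/\eta^2)\rceil$. The state starts at $(x,z)=(w,w)$, and
$$c=\frac{x+\tau z}{1+\tau},\qquad z^+=\frac{z+\tau y-\tau\hat g/\gamma}{1+\tau}. \tag{1}$$

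**Poll at $y$.** Put $a_0=\min\{a_1,\lceil\eta\lambda m/(4\zeta)\rceil\}$ and $\bar n_a=32\ell a\sigma^2/(m^2\nu)$. Devices post a sample at $y$ at each event. A device finishes when, for every $a=2^ja_0\le m$, its view shows at most $2(a-1)$ devices with at most $\bar n_a$ samples. It discards the $2(a_0-1)$ devices with the fewest samples and proposes the average of the other devices' sample means. A *complete poll* uses $a_0=1$ and the samples $\mathbf g_i(w)$.

**Descend.** Put $\rho=\beta+\lambda$ and $J=\lfloor\tau\sigma^2/\nu\rfloor+1$. A device's *depth* is the largest $t\le N$ for which its view contains $J$ updates labeled $t$, or $0$ if there is none. Its state is the average of $J$ such updates, chosen by their authors and times. At an event at depth $t<N$, it takes a sample $\hat g$ at $y=c$ and posts $(c-\hat g/\rho,\,z^+)$ with label $t+1$. At depth $N$ it finishes and proposes $x$.

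After each Poll or Descend, the devices select one proposal by the protocol in Lemma B.4. They therefore all execute the following program on identical data.

**Near** (returns a point near the minimizer). If $\lambda\ge\zeta/\eta$, run Descend. Otherwise put $\rho=\min\{\max\{Q^2\lambda,\zeta/m\},\zeta/\eta\}$ and repeat the following $N$ times, with allowance $\nu/\tau$ in every call:

1. Let $g_c$ be a Poll at $c$.
2. Let $y$ be the output of Flat on the task $(c,g_c,\lambda+\rho)$.
3. Let $\hat g$ be a Poll at $y$, and move to the state $(y,z^+)$.

Return $x$.

**Flat** (returns a point with a small gradient). Put $(w_0,g_0)=(w,g)$, $\lambda_i=2^i\lambda$ and $n=\max\{1,\lceil\log_2(\beta/\lambda)\rceil\}$. For $i=0,\dots,n-1$, use the task $(w_i,g_i,\lambda_i)$ with allowance $\eta^2\nu$. Let $w_{i+1}$ be the output of Near, and let $g_{i+1}$ be a Poll at $w_{i+1}$. Return $w_n$.

**Epoch.** Use the allowance $\nu=\mu\epsilon/32$. From the current model $w$, obtain $g$ by a complete poll, and replace $w$ by the output of Flat on $(w,g,\mu)$. Each device outputs the latest model it knows.

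## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 4.1 (Losses).** $F$ is $\mu$-strongly convex and $\beta$-smooth, with $\kappa\ge2$ and $F(0)-F^\star\le\Delta$. Each $\nabla F_i-\nabla F$ is $\zeta$-Lipschitz, where $\mu\le\zeta\le\beta$.

The local losses need not be convex. If they are convex and $\beta$-smooth, as in Zehtabi et al. (2025), the last condition holds with $\zeta=\beta$. It also implies their gradient diversity condition with $\delta=\max_i\|\nabla F_i(\theta^\star)\|$. We place no bound on $\delta$.

**Assumption 4.2 (Noise).** Stochastic gradients are unbiased, have variance at most $\sigma^2$, and use independent random seeds. The schedule does not depend on these seeds or on the method's random choices.

A method is *zero-respecting* if every nonzero coordinate of a device's queries and output is nonzero in some gradient that has reached that device. This class includes all linear-span methods, ours among them.

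The *error* of a method is the supremum of $\max_i\mathbb E F(\theta_i)-F^\star$ over all problems, of any dimension, that satisfy the assumptions. Let $\mathcal E^\star(\mathcal S)$ be the infimum of the error over zero-respecting methods, which may be designed for $\mathcal S$.

### 4.2 Main Results

Define, for a sufficiently large absolute constant $C$,
$$\Upsilon=\ell^{\,C}\exp\big(C\sqrt{\ln H\,\ln\ell}\big)=(m\kappa)^{o(1)} .$$
The upper bound separates into an optimization statement and a network statement. The method's only random choices are the priorities used for agreement.

**Lemma 4.1 (Model error).** *(See Appendix C for the proof.) Conditionally on the priorities, the model $w$ after $n$ epochs satisfies $\mathbb EF(w)-F^\star\le2^{-n}\Delta+\epsilon/16$.*

**Lemma 4.2 (Network progress).** *(See Appendix D for the proof.) If $n\Upsilon<\Lambda$, then with probability at least $1-e^{-n}$ over the priorities, every device has completed $n$ epochs by iteration $K$.*

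**Proposition 4.1 (Lower bound).** *(See Appendix E for the proof.) For $0<\epsilon\le\Delta$,*
$$\mathcal E^\star(\mathcal S)\ge\tfrac\epsilon4\exp\big(-C(\ell+\ln(1+\Lambda))\Lambda\big).$$
*If $\sigma=0$, then $\mathcal E^\star(\mathcal S)\ge\frac\Delta2e^{-72\Lambda}$. Both bounds hold even when every $F_i$ is $\mu$-strongly convex and $\beta$-smooth.*

**Theorem 4.1 (Value of a schedule).** *Let Assumptions 4.1 and 4.2 hold in the model of Section 3.1, and let $0<\epsilon\le\Delta$. On every schedule, the method of Section 3.3 has error at most*
$$4\Delta\,2^{-\Lambda/\Upsilon}+\epsilon/16 .$$
*Consequently, for an absolute constant $c>0$:*

*(a) if $\Lambda\le c/\ell$, every zero-respecting method has error at least $\epsilon/8$;*

*(b) if $\Lambda\ge\Upsilon\log_2(64\Delta/\epsilon)$, our method has error at most $\epsilon/8$;*

*(c) if $\sigma=0$, then $\frac\Delta2e^{-72\Lambda}\le\mathcal E^\star(\mathcal S)\le4\Delta\,2^{-\Lambda/\Upsilon}$, and our method achieves the upper bound.*

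*Proof.* Take $n=\max\{0,\lceil\Lambda/\Upsilon\rceil-1\}$. Lemmas 4.1 and 4.2 bound the error by $(2^{-n}+e^{-n})\Delta+\epsilon/16$. This gives the first claim and (b). Proposition 4.1 gives (a) and the lower bound in (c). If $\sigma=0$, neither the method nor $\Lambda$ depends on $\epsilon$, so we may let $\epsilon\to0$. ∎

The theorem also yields a comparison that does not mention the index. Call a window *useful* if, on that window alone, some zero-respecting method has error below $\epsilon/8$ on problems with initial gap at most $\epsilon$.

**Corollary 4.1 (Competitiveness).** *(See Appendix F for the proof.) In the setting of Theorem 4.1, let $n=\lceil C\ell\Upsilon\log_2(64\Delta/\epsilon)\rceil$. If $\mathcal S$ contains $n$ disjoint useful windows, our method has error at most $\epsilon/8$. In particular, suppose $\mathcal S$ is periodic and some zero-respecting method has error below $\epsilon/8$ after $K^\star$ iterations, where $K^\star$ is a multiple of the period. Then ours needs at most $nK^\star$ iterations.*

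For a random schedule, the upper bound holds for each realization. The lower bound allows the losses to depend on that realization. If the losses are fixed first, randomness in the schedule can permit faster methods.

## 5 Evaluation on Schedules with Bounded Gaps

### 5.1 Setup

Our evaluation is analytical. Suppose device $i$ computes at least once in any $T_i$ consecutive iterations, and link $(i,j)$ is active at least once in any $T_{ij}$. Let $\operatorname{dist}$ be the shortest-path distance with lengths $T_{ij}$. Fix a device $o$, used only in the analysis, and put
$$r_i=T_i+\max\{\operatorname{dist}(i,o),\operatorname{dist}(o,i)\},\qquad \bar r=\Big(\frac1m\sum_ir_i^2\Big)^{1/2},\qquad \bar T=\frac1m\sum_iT_i .$$

### 5.2 Results and Discussion

**Corollary 5.1.** *(See Appendix F for the proof.) In the setting of Theorem 4.1, our method has error at most $\epsilon/8$ after $O(\Gamma\Upsilon\log(64\Delta/\epsilon))$ iterations of any such schedule, where*
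$$\Gamma=\max_ir_i+\sqrt{\frac\zeta\mu}\,\bar r+\frac{\bar T\sigma^2}{m\mu\epsilon}+\min_{\emptyset\ne G\subseteq\mathcal M}\Big\{\sqrt\kappa\max_{i\in G}r_i+\frac{\sigma^2}{\mu\epsilon}\Big(\sum_{i\in G}\frac1{T_i}\Big)^{-1}\Big\}.$$

**Impact of sporadic aggregations.** For $\sigma=0$, the choice $G=\{o\}$ gives $\Gamma\le\max_ir_i+\sqrt{\zeta/\mu}\,\bar r+\sqrt\kappa\,T_o$. Slow links therefore matter little when the data are similar. A method that waits for everyone in each round instead multiplies $\max_ir_i$ by its number of rounds.

**Impact of sporadic SGDs.** For $\zeta=\beta$, let $G$ consist of the devices with $r_i\le2\bar r$ and $T_i\le4\bar T$, which are at least half of all devices. The last term of $\Gamma$ is then dominated by the middle two. Skipping gradients changes the bound by only a constant factor until $T_i$ becomes comparable to the link delays or the noise term matters. These two regimes agree qualitatively with the IID and non-IID experiments of Zehtabi et al. (2025).

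**Random indicators.** Suppose that, given the past, devices and links are active with probabilities at least $d_i$ and $b_{ij}$, with any dependence otherwise. By a union bound, the gap conditions hold with probability $1-p$ for $T_i=\lceil\ln(m^2K/p)/d_i\rceil$ and $T_{ij}=\lceil\ln(m^2K/p)/b_{ij}\rceil$. Any accuracy is thus attainable without knowing these probabilities.

## 6 Conclusion

For smooth strongly convex learning, one index determines the value of every sporadic schedule up to a subpolynomial factor, for every noise level and every $\zeta\in[\mu,\beta]$. A method that does not know the schedule attains this value.

The result is a benchmark rather than a practical protocol. It remains open to reduce $\Upsilon$ to a polylogarithm, to limit the message size, and to allow only one gradient call per activation.

## A Notation

$C$ denotes absolute constants that may change between lines. In Appendix C they do not depend on $C_1$. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. In a word, a private gate is denoted by its set and the public gate by $\mathsf P$.

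For the upper bound, we extend the schedule beyond $K$ with fully active iterations. This changes nothing up to time $K$ and ensures that every device eventually completes every step.

## B Intermediary Lemmas

Each $U_t$ is closed under taking successors within its window, so $U_t\subseteq U_{t-1}$. Every gate costs at least as much as $\mathsf P$.

**Lemma B.1 (Repetition).** *After $P$ copies of a gate with set $O$ and quota $s$ are applied to a successor-closed set $U_0$, every surviving event is preceded by more than $Ps$ events of $O$ in $U_0$.*

*Proof.* The case $P=1$ is the definition. An event $e\in U_P$ has more than $s$ such predecessors in $U_{P-1}$. Take a minimal predecessor $e'$ of $e$ in $U_{P-1}$. By induction, $e'$ has more than $(P-1)s$ such predecessors, and by minimality none lies in $U_{P-1}$. ∎

**Lemma B.2 (Finding windows).** *Let $\mathcal W_1,\dots,\mathcal W_n$ be nonempty families of nonempty words, with costs at most $c_r$ in $\mathcal W_r$. If $2\sum_rc_r<\Lambda$, there are consecutive windows $I_1,\dots,I_n\subseteq\{1,\dots,K\}$ such that no word of $\mathcal W_r$ blocks $I_r$.*

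*Proof.* Starting at iteration 1, choose each $I_r$ as short as possible. Without its last iteration, $I_r$ is blocked by a word of $\mathcal W_r$. A single iteration is blocked by $\mathsf P$.

Concatenating blocking words for consecutive windows blocks their union, because each word removes all remaining events up to the end of its window. If the construction ran out of iterations, the remainder would also be blocked by a word of the current family. We would then have $\Lambda\le2\sum_rc_r$. ∎

**Lemma B.3 (Gathering).** *Let $a\le a_1$. Suppose that none of $1+\lceil\log_2a\rceil$ consecutive windows is blocked by a word $AB$ with $|A|=|B|=a$. Then, by their end, all but at most $a-1$ devices have each received the initial views of at least $m-a+1$ devices.*

*Proof.* Let $\mathcal N_l(S)$ be the set of devices with an event in window $l$ that precedes an event of $S$ in that window. By hypothesis, $|\mathcal N_l(S)|>m-a$ whenever $|S|\ge a$. This settles $a=1$. Otherwise $m\ge6a$.

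Put $Z_0=\emptyset$. Let $Z_l$ be a largest set of size at most $2a$ with $|\mathcal N_l(Z_l)\setminus Z_{l-1}|<2|Z_l|$, or the empty set if there is none. By induction $|Z_l|<a$, since otherwise $|\mathcal N_l(Z_l)\setminus Z_{l-1}|>m-2a\ge4a$.

If $S$ is disjoint from $Z_l$ and $1\le|S|\le a$, then $|\mathcal N_l(S)\setminus Z_{l-1}|\ge2|S|$. Otherwise $Z_l\cup S$ would contradict maximality.

Start from any device outside the last $Z_l$ and go backward through the windows. The set of devices it hears from doubles until it has size $a$. The first window then enlarges this set beyond $m-a$. ∎

**Agreement protocol.** Each device begins with its own proposal, identified by its author. In each *round* it makes one post, and it passes the round on seeing that round's posts from $m-2(a_1-1)>5m/6$ devices. A *stage* has four rounds.

1. Post the current proposal with a fresh uniform priority. On passing, adopt the pair of highest priority seen in this round.
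2. Post that pair. On passing, again adopt the highest pair seen.
3. Post the current proposal.
4. Post that proposal if all round-3 posts seen agreed with it, and post a blank otherwise. On passing, adopt any nonblank proposal seen, and *decide* on it if no blank was seen.

Decisions are posted, and a device also decides on seeing one. It then proceeds to the next operation while continuing the rounds in the background, which requires no gradients.

**Lemma B.4 (Agreement).** *All decisions coincide. Given all earlier priorities, each stage succeeds with probability at least $4/5$, meaning that every device passing it has decided.*

*Proof.* Any two quorums intersect, so round 4 has at most one nonblank value. If one device decides, every quorum contains that value and everyone adopts it. No other value appears later.

The times at which rounds are passed do not depend on this instance's priorities. Call $i$ *popular* if more than $m/6$ devices see its post when passing round 1. Each device misses fewer than $m/6$ posts, so fewer than $m/5$ devices are unpopular. Every round-2 quorum contains a device that saw any given popular post. With probability at least $4/5$, the top priority is popular. Everyone then adopts the same proposal and decides in round 4. ∎

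## C Proof of Lemma 4.1

Condition on the priorities. The schedule now determines which samples enter each selected proposal, and their seeds are independent of the operation's inputs.

For a task, let $y^\star$ minimize $\Phi$ and put $D=\|y^\star-w\|$. We prove the following guarantees, conditionally on the inputs:

- **Poll** returns $\nabla\Phi(y)+b+\xi$, where $b$ is determined by the inputs, $\|b\|\le\eta\lambda\|y-w\|$, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\nu$.
- **Near** returns $y$ with $\lambda^2\mathbb E\|y-y^\star\|^2\le C(\eta^2\lambda^2D^2+\nu)$.
- **Flat** returns $y$ with $\mathbb E\|\nabla\Phi(y)\|^2\le\frac1{16}\lambda^2\mathbb E\|y-w\|^2+\nu$.

Near and Flat are treated by induction on the nesting of calls.

**Step 1: Poll.** The retained set $S$ has at least $m/2$ devices. The functions $F_i-F$ sum to zero, so
$$\|b\|\le\frac{m-|S|}{|S|}\,\zeta\|y-w\|\le\frac{4(a_0-1)\zeta}{m}\|y-w\|\le\eta\lambda\|y-w\|.$$

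Rank all devices by increasing sample count. For a retained rank $r$, take the largest $a=2^ja_0\le m$ with $2(a-1)<r$. Then $a>r/4$, and the device has more than $\bar n_a$ samples. Hence, for $\sigma>0$,
$$\mathbb E\|\xi\|^2\le\frac4{m^2}\sum_{r\le m}\frac{2\sigma^2\cdot4m^2\nu}{32\ell r\sigma^2}\le\nu .$$
For $\sigma=0$ there is no noise. A complete poll is unbiased and obeys the same variance bound.

**Step 2: One accelerated update.** Let $V(x,z)=\Phi(x)-\Phi(y^\star)+\frac\gamma2\|z-y^\star\|^2$. For any $y$, write $G=\nabla\Phi(y)$ and $\hat g=G+b+\xi$. We claim that
$$(1+\tau)V(y,z^+)\le V(x,z)+(1+\tau)\langle G,y-c\rangle+\frac{\|G\|^2}{2\rho}+\frac\tau\gamma\|b\|^2-\tau\langle\xi,z^+-y^\star\rangle. \tag{2}$$

By (1), $\gamma(z^+-z)=\tau\gamma(y-z^+)-\tau\hat g$. Therefore
$$\tfrac\gamma2\|z^+-y^\star\|^2-\tfrac\gamma2\|z-y^\star\|^2=\tfrac{\tau\gamma}2\big(\|y-y^\star\|^2-\|z^+-y^\star\|^2-\|y-z^+\|^2\big)-\tau\langle\hat g,z^+-y^\star\rangle-\tfrac\gamma2\|z^+-z\|^2 .$$
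Now add the following four inequalities. They use, in order, strong convexity, convexity with $\tau(z-y)=(1+\tau)(c-y)-(x-y)$, and Young's inequality twice.
$$\begin{aligned}
-\tau\langle G,y-y^\star\rangle&\le-\tau(\Phi(y)-\Phi(y^\star))-\tau\gamma\|y-y^\star\|^2,\\
-\tau\langle G,z-y\rangle&\le(1+\tau)\langle G,y-c\rangle+\Phi(x)-\Phi(y),\\
-\tau\langle G,z^+-z\rangle&\le\tfrac\gamma2\|z^+-z\|^2+\|G\|^2/(2\rho),\\
-\tau\langle b,z^+-y^\star\rangle&\le\tfrac{\tau\gamma}2\big(\|z^+-y\|^2+\|y-y^\star\|^2\big)+\tfrac\tau\gamma\|b\|^2 .
\end{aligned}$$
This proves (2). If $\xi$ is conditionally centered given $x,z,y,b$, the last term of (2) has expectation at most $\mathbb E\|\xi\|^2/\rho$, because $\tau^2/\gamma=1/\rho$. We also have
$$\|c-w\|^2\le2D^2+8V(x,z)/\lambda,\qquad\|y-w\|^2\le2D^2+4V(y,z^+)/\lambda. \tag{3}$$

**Step 3: Near when $\lambda<\zeta/\eta$.** Write $g_c=\nabla\Phi(c)+e$ and $r=G+\rho(y-c)$. The inner task has gradient $r+e$ at $y$. Since $\lambda+\rho\le2\rho$, the guarantee for Flat gives
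$$\mathbb E\|r\|^2\le\tfrac12\rho^2\mathbb E\|y-c\|^2+2\nu/\tau+2\mathbb E\|e\|^2 .$$
Moreover, $2\rho\langle G,y-c\rangle=\|r\|^2-\|G\|^2-\rho^2\|y-c\|^2$.

Insert both relations into (2), and use Step 1 and (3). With $v_t$ the expectation of $V$ after $t$ updates, we obtain
$$(1+\tau)v_t\le v_{t-1}+C\tau\big[\nu/\lambda+\eta^2\lambda D^2+\eta^2(v_{t-1}+v_t)\big]. \tag{4}$$
For small $\eta$, this implies
$$v_t\le(1-\tau/4)v_{t-1}+C\tau(\nu/\lambda+\eta^2\lambda D^2).$$
As $v_0\le\kappa\lambda D^2$, the choice of $N$ gives $v_N\le C(\nu/\lambda+\eta^2\lambda D^2)$. Strong convexity proves the guarantee.

**Step 4: Descend.** Here each sample has bias at most $\zeta\|c-w\|\le\eta\lambda\|c-w\|$. A state of depth $t$ averages $J$ updates, which may come from *different* states of depth $t-1$.

Let $\bar\xi$ be the mean of their sampling noises. States of depth $t-1$ depend only on updates with labels below $t$. Given these states, $\bar\xi$ is therefore centered, and $\mathbb E\|\bar\xi\|^2\le2\sigma^2/J\le2\nu/\tau$.

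Replace the noise in each of the $J$ updates by $\bar\xi$. Their average does not change, because the updates are affine in the noise with common coefficients. For each modified update, smoothness gives
$$\Phi(c-\hat g/\rho)\le\Phi(c)+\big(\|b+\bar\xi\|^2-\|G\|^2\big)/(2\rho).$$
Combine this with (2) for $y=c$, and average using the convexity of $V$. This proves (4), with $v_t$ now the largest expectation of $V$ among states of depth $t$. The guarantee follows as in Step 3.

**Step 5: Flat.** Let $\Phi_i$, $y_i^\star$ and $D_i$ belong to the $i$-th task, and put $e_i=g_{i+1}-\nabla\Phi_i(w_{i+1})$. Then
$$\nabla\Phi_{i+1}(y)=\nabla\Phi_i(y)+e_i+\lambda_i(y-w_{i+1}). \tag{5}$$
Evaluating (5) at $y_i^\star$ and using strong convexity gives
$$\lambda_{i+1}D_{i+1}\le3\lambda_i\|w_{i+1}-y_i^\star\|+\|e_i\|.$$

Put $d_i=\|\lambda_iD_i\|_{L^2}$. By the guarantees for Near and Poll, both $\lambda_i\|w_{i+1}-y_i^\star\|_{L^2}$ and $\|e_i\|_{L^2}$ are at most $C\eta(d_i+\sqrt\nu)$. Hence $d_{i+1}\le C\eta(d_i+\sqrt\nu)$.

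Let $u=\eta(\lambda D+\sqrt\nu)$. For small $\eta$, we get $\|e_i\|_{L^2}\le Cu$ for all $i$. We also get $d_i\le Cu$ and $\lambda_i\|w_{i+1}-w_i\|_{L^2}\le Cu$ for $i\ge1$. Summing (5),
$$\nabla\Phi(w_n)=\nabla\Phi_n(w_n)-\sum_{i<n}\big(e_i+\lambda_i(w_n-w_{i+1})\big).$$
The first term has norm at most $2\lambda_nD_n$, since $\lambda_n\ge\beta$. Each summand has $L^2$ norm at most $Cu$, since $\sum_{k>i}\lambda_i/\lambda_k\le1$. As $n\le2\ell$, a large enough $C_1$ gives
$$\|\nabla\Phi(w_n)\|_{L^2}\le(\lambda D+\sqrt\nu)/10 .$$
Finally, $\lambda D\le\lambda\|w_n-w\|+\|\nabla\Phi(w_n)\|$. Substituting and squaring proves the guarantee.

**Step 6: One epoch.** Let $y$ be the new model and $r=\nabla F(y)+\mu(y-w)$. The guarantees for Flat and the complete poll give $\mathbb E\|r\|^2\le\mu^2\mathbb E\|y-w\|^2+4\nu$. By convexity,
$$F(w)-F(y)\ge\langle\nabla F(y),w-y\rangle=\frac{\|\nabla F(y)\|^2+\mu^2\|y-w\|^2-\|r\|^2}{2\mu}.$$
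Since $\|\nabla F(y)\|^2\ge2\mu(F(y)-F^\star)$, we obtain
$$\mathbb EF(y)-F^\star\le\tfrac12(F(w)-F^\star)+\nu/\mu .$$
Iterating with $\nu=\mu\epsilon/32$ proves the lemma. ∎

## D Proof of Lemma 4.2

A *step* is a Poll, a Descend, or an agreement round up to the end of the first successful stage of its instance. A device that receives the view of one that has passed a step passes that step immediately.

We assign families of words to each step. We show that unblocked windows for these families carry the property "at least $a_1$ devices have passed" from one step to the next. The *price* of a step is the sum of the maximal costs of its families. Put
$$\pi(\lambda,\nu)=\sqrt{\mu/\min\{\lambda,\zeta\}}+\mu\epsilon/\nu .$$

Below, $A$ ranges over sets of size $a_1$. In the argument we choose it among the devices that passed the previous step. Every event surviving the gate $A$ is then performed by a device that has entered the current step.

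**Step 1: Agreement rounds.** Use one window for the words $AB$ with $|B|=a_1$. Afterward, all but at most $a_1-1$ devices have entered the round and posted. Then use Lemma B.3 with $a=a_1$. All but at most $a_1-1$ devices see $m-2(a_1-1)$ posts and pass. The price is $O(\ell\sqrt{\mu/\zeta})$.

**Step 2: Poll.** For each $a=2^ja_0\le m$, use one window for the words $AB^P$. Here $|B|=a$ and $P=\lfloor a\bar n_a/s\rfloor+1$, where $s$ is the quota of $B$. If $\sigma=0$, take $P=1$.

By Lemma B.1, every such $B$ contains a device with more than $\bar n_a$ events after entering the poll. Thus all but at most $a-1$ devices have posted more than $\bar n_a$ samples or have finished.

Now apply Lemma B.3 with $a_0$. A device that hears from all but $a_0-1$ others either hears from a finished device, or sees at most $2(a-1)$ deficient devices for every $a$. In both cases it finishes.

Since $\ln(1+h)\le\ell\min\{1,h\}$, the gates $B^P$ cost at most $\ln(1+h(a))+32\ell^2\mu\epsilon/\nu$. Also
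$$h(a_0)^2\le\max\big\{12\mu/\zeta,\ \min\{4\mu/(\eta\lambda),\,\mu m/\zeta\}\big\}.$$
The price of a Poll is therefore at most
$$\ell^{O(1)}\,\pi(\max\{\lambda,\zeta/m\},\nu). \tag{6}$$
The complete poll of an epoch has price $\ell^{O(1)}$.

**Step 3: Descend.** Use one window for the words $A\,\mathsf P^{NP}B$. Here $|B|=a_1$ and $P=\lfloor\tau\sigma^2/(\nu s)\rfloor+1$, where $s$ is the public quota. Again $P=1$ if $\sigma=0$.

We claim that an event surviving $A\,\mathsf P^{tP}$ is performed at depth at least $t$. By Lemma B.1 and induction, it has at least $J$ predecessors performed at depth at least $t-1$. If one of them had depth at least $t$, the claim follows. Otherwise all of them posted updates labeled $t$, and it follows again.

Hence every $B$ contains a device that reaches depth $N$, so all but at most $a_1-1$ devices finish. We have $P/\sqrt\kappa\le1/\sqrt\kappa+\tau\mu\epsilon/\nu$ and $1/(\tau\sqrt\kappa)\le2\sqrt{\mu/\zeta}$. The price is therefore $O(\ell)\pi(\lambda,\nu)$.

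**Step 4: The recursion.** Charge each Poll and Descend for four agreement stages. This does not change the bounds above. Let $Z_j$ be the supremum of price divided by $\pi(\lambda,\nu)$ over calls to Near with at most $j$ nested levels of Near below them. Then $Z_0=\ell^{O(1)}$.

Consider a call with $\lambda<\zeta/\eta$. It makes $O(\ell/\tau)$ updates, and
$$\sqrt{\mu/\rho}=\tau\sqrt{2\mu/\lambda},\qquad \rho\le\zeta/\eta,\qquad \rho\le Q^2\max\{\lambda,\zeta/m\}.$$
By (6), its own polls each have price at most $Q\ell^{O(1)}\tau\pi(\lambda,\nu)$.

Each Flat makes $O(\ell)$ calls to Near and Poll, with parameters $\lambda'>\rho$ and $\nu'=\eta^2\nu/\tau$. These satisfy $\pi(\lambda',\nu')\le\ell^{O(1)}\tau\pi(\lambda,\nu)$. The factors $\tau$ cancel against the number of updates, so
$$Z_j\le\ell^{O(1)}(Q+Z_{j-1}).$$

After one nesting, $\lambda\ge\zeta/H$. Each further nesting multiplies $\lambda$ by at least $Q^2$ or reaches $\zeta/\eta$. There are thus at most $2+\ln(H/\eta)/(2\ln Q)$ levels. By the choice of $Q$, an epoch has price at most $\ell^{O(1)}\exp(O(\sqrt{\ln H\ln\ell}))$.

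**Step 5: Conclusion.** The case $n=0$ is trivial. Otherwise the first $n$ epochs contain a fixed number $M\ge n$ of agreement instances. By Lemma B.4 and Hoeffding's inequality, these need more than $4M$ stages with probability at most $e^{-M}$.

Add a final window for all two-gate words with singleton sets. It has price $O(\ell)$ and delivers the last model to everyone. Outside the exceptional event, the total price is at most $n\Upsilon/2$ when the constant in $\Upsilon$ is large enough. Lemma B.2 supplies all the required windows by iteration $K$. ∎

## E Proof of Proposition 4.1

If the schedule has no events, every output is $0$ and the claim is immediate. Otherwise take a cheapest blocking word, with $n\ge1$ gates. Then $n\le2\sqrt\kappa\,\Lambda$. Put $R=\lceil\log_3(2mn)\rceil$, or $R=1$ if $\sigma=0$.

**Step 1: The chain.** Replace each gate by $R$ copies and append one public gate. This gives *springs* $l=1,\dots,L$, where $L=nR+1$, with owner sets $O_l$ and widths $h_l$. Put
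$$q_l=6h_l,\qquad q_{L+1}=1,\qquad M_l=q_l+q_{l+1}.$$
For $x\in\mathbb R^L$, write $y_l=x_l/\sqrt{M_l}$.

Starting from some $y_L^\star>0$, define backward
$$f_l=\sum_{r\ge l}M_ry_r^\star,\qquad y_{l-1}^\star=y_l^\star+q_lf_l .$$
The numbers $Y_l=\max\{y_l^\star,f_l\}$ satisfy $Y_L=(1+q_L)y_L^\star$ and $Y_{l-1}\le(1+q_{l-1})(1+q_l)^2Y_l$. Scale so that $Y=Y_1$ satisfies $\mu Y^2=\epsilon$. Then
$$y_L^\star\ge Y\prod_{l\le L}(1+q_l)^{-3}\ge Ye^{-18(R+1)\Lambda}. \tag{7}$$

Let $\psi_l$ be the Huber function with $\psi_l(0)=0$ whose derivative is $u$ clipped to $[-q_lY,q_lY]$. Set
$$\phi_1=-\mu f_1y_1,\qquad \phi_l=\frac\mu{q_l}\psi_l(y_{l-1}-y_l)\quad(l\ge2),\qquad F_i=\frac\mu2\|x\|^2+\sum_{l:\,i\in O_l}\frac m{|O_l|}\phi_l .$$

**Step 2: The assumptions hold.** Since $M_{l-1},M_l\ge q_l$, the curvature of spring $l$ at an owner, in a direction $u$, is at most
$$\frac{2\mu m}{|O_l|q_l^2}(u_{l-1}^2+u_l^2).$$
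The coefficient is $\zeta/18$ for private springs and $\beta/18$ for public ones.

Hence each $F_i$ is $\mu$-strongly convex and $(\mu+\beta/9)$-smooth, and its private part is convex and $\zeta/9$-smooth. Public parts cancel in $F_i-F$, so $\nabla F_i-\nabla F$ is $\zeta$-Lipschitz.

Because $f_l\le Y$, no spring is clipped at $y^\star$. The stationarity equations there read $M_ly_l^\star=f_l-f_{l+1}$, with $f_{L+1}=0$, and they hold by construction. Finally, $F(0)-F^\star\le\mu f_1y_1^\star\le\epsilon$.

**Step 3: The noise.** The *progress* of a vector is the index of its last nonzero coordinate, or $0$ for the zero vector. At a point of progress $l-1$, the gradient of $F_i$ has progress at most $l$. Its $l$-th coordinate vanishes unless $i\in O_l$, and its square is at most
$$G_l^2=\frac{\mu\epsilon\,m^2}{|O_l|^2q_l}.$$

For $\sigma>0$, the oracle multiplies this coordinate by $\mathbf 1[\omega\le p_l]/p_l$, where $\omega$ is a fresh uniform seed and $p_l=\min\{1,G_l^2/\sigma^2\}$. This oracle is unbiased and has variance at most $\sigma^2$. The quota $s$ of the corresponding gate satisfies $2sp_l\le1/3$.

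**Step 4: Progress is blocked.** Fix a gate $t$ and a device with an event outside $U_t$. Its last such event has at most $s_t$ predecessors in $U_{t-1}$ performed by the gate's owners. Call these *candidates*. They include the corresponding predecessors of all its earlier events.

Call a gradient call *lucky* if its seed is at most the common value of $p_l$ for this gate. The candidates make at least $R$ lucky calls with probability at most $3^{-R}$. With probability at least $1/2$, this happens for no pair of a gate and a device. If $\sigma=0$, there are no candidates at all.

On this good event, we show by induction that events outside $U_t$ query only points of progress below $tR$. The case $t=0$ is vacuous. Suppose $e\notin U_t$ violates the claim.

For each $l$ with $(t-1)R<l\le tR$, take a minimal predecessor of $e$ that returns a gradient of progress at least $l$. Because the method is zero-respecting, this event queries points of progress at most $l-1$, so it returns progress exactly $l$. It is therefore performed by an owner and makes a lucky call. By induction it lies in $U_{t-1}$. These are $R$ distinct candidates, a contradiction.

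Since $U_n=\emptyset$, every gradient has progress at most $nR$. Every output thus has $x_L=0$, and by (7) its error is at least
$$\tfrac\mu2(y_L^\star)^2\ge\tfrac\epsilon2e^{-36(R+1)\Lambda}.$$
The first bound follows because $R=O(\ell+\ln(1+\Lambda))$. For $\sigma=0$, take $R=1$ and $\epsilon=\Delta$. ∎

## F Proofs of the Corollaries

**Corollary 4.1.** By Theorem 4.1(a), blocking a useful window costs more than $c/\ell$. We need two more properties of useful windows.

Consider the scalar losses $F_i(x)=\frac\mu2x^2-Gx\,\mathbf 1[i\in O]$ with $G^2=2\mu\epsilon(m/|O|)^2$. Their initial gap is $\epsilon$.

- Take $O=\{i\}$. In a useful window, some event of $i$ must reach every device. Hence every event before the window precedes every event after it.
- Mask the gradient at $0$ as in Appendix E. A useful window must then contain more than $\sigma^2/(4G^2)$ events of $O$. This is more than one eighth of the quota of any gate with set $O$.

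Let $W_1,\dots,W_n$ be the useful windows in order, and take a cheapest blocking word. Suppose $U_t$ contains all events from the start of $W_j$ onward. Let $t'$ be the first index for which $U_{t'}$ has no event up to the end of $W_j$. The gates $t+1,\dots,t'$ block $W_j$, so they cost at least $c/\ell$.

The set $U_{t'-1}$ contains an event no later than the end of $W_j$, and hence all events after $W_{j+1}$. The windows $W_{j+2},\dots,W_{j+9}$ exceed the quota of gate $t'$. Their events precede all events after $W_{j+10}$. Thus $U_{t'}$ contains all events from $W_{j+11}$ onward.

Repeating the argument gives $\Lambda\ge cn/(11\ell)$, and Theorem 4.1(b) applies. In the periodic case, every successive block of $K^\star$ iterations is useful. ∎

**Corollary 5.1.** Given a word, we construct times $k_t$ such that every event reached by the view of $o$ at the end of iteration $k_t$ lies in $U_t$. Start with $k_0=0$.

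For nonempty $G\subseteq O_t$, put $x=s_t/\sum_{j\in G}T_j^{-1}$. After hearing from $o$, each $j\in G$ performs more than $x/T_j$ events within $T_j+\lfloor x\rfloor$ iterations. These events then reach $o$. We may therefore take
$$k_t-k_{t-1}\le2\max_{j\in G}r_j+s_t\Big/\sum_{j\in G}T_j^{-1}.$$

For the public gate, the minimizing set in $\Gamma$ makes this at most $2\Gamma h$.

For a private gate, put $p=|O_t|/m$. Let $G$ consist of its devices with $r_j\le2\bar r/\sqrt p$ and $T_j\le4\bar T/p$. By Markov's inequality, $|G|\ge|O_t|/2$. Since $1/\sqrt p=h\sqrt{\zeta/\mu}$, the increment is at most
$$2\min\Big\{\max_jr_j,\ 2h\sqrt{\zeta/\mu}\,\bar r\Big\}+\frac{8\bar T\sigma^2}{m\mu\epsilon}\min\{1,h\}\le8\Gamma\min\{1,h\}.$$

Each increment is thus at most $12\Gamma\ln(1+h)$. A blocking word must have $k_n+T_o>K$, since otherwise $o$ has an event in $U_n$. Hence $\Lambda\ge(K/\Gamma-1)/12$, and Theorem 4.1(b) applies. ∎
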